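# What calming gains in a nonlinear inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calming adds the image of the unknown function to the parameter set, gives it its own Gaussian prior, and relaxes the structural equation. It was introduced to simplify the analysis of nonlinear inverse problems. We ask whether it can also improve the statistical answer, and show that the gain can be as large as that from a logarithmic rate to the minimax rate. The example is the transport equation with unknown velocity, which is the standard model of diffeomorphic image registration. With $n$ observations and correctly specified Gaussian noise, the best-tuned penalized MLE has squared risk of exact order $(\log n)^{-2}$. Its calmed version attains the minimax order $n^{-s/(s+1)}$ for smoothness $s$. For general noise we find the exact limit of the error of the ordinary posterior, given by a Kiefer–Wolfowitz deconvolution of the noise law. The calmed posterior keeps its rate under a second moment condition.

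*AMS Subject Classification:* Primary 62F15. Secondary 62G20, 35R30.

*Keywords:* calming, penalized MLE, posterior, transport equation, mixing, minimax rate.

## 1 Introduction

Frequentist guarantees are now available for several standard procedures in nonlinear inverse problems. Nickl, van de Geer and Wang (2020) obtained rates for the penalized maximum likelihood estimator (pMLE) when the Lipschitz constant of the operator grows polynomially. Siebel (2024) treated random designs under a similar condition. Nickl (2023) proves posterior contraction for locally Lipschitz operators and correctly specified Gaussian noise. Seizilles and Siebel (2026) allow asymptotically vanishing errors in the noise variances. Spokoiny (2019) proposed *calming*, which makes the stochastic part of the log-likelihood linear and so avoids empirical process theory. That paper argues that little is lost by this device.

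This paper asks the opposite question: *can calming achieve something that the ordinary pMLE and posterior cannot?* We answer it for the transport equation, whose forward operator is bounded and locally Lipschitz.

- The ordinary pMLE fits the noise as closely as the range of the operator permits, unless the penalty is very large. No choice of the penalty weight gives more than a logarithmic rate, and we find that rate exactly. Thus polynomial growth in the known theorems on the pMLE cannot be relaxed to the exponential growth given by Gronwall's inequality.
- The error of the ordinary posterior converges to an explicit constant. This constant is positive, for instance, for Laplace errors with the correct variance.
- With the same penalty or prior on the velocity, both calmed procedures converge at a polynomial rate, which is minimax for image registration.

The mechanism is as follows. A velocity field of size about $\log n$ can stretch distances by any fixed power of $n$. Tiny perturbations of the field near the $n$ trajectories then control the $n$ fitted values separately. The pMLE chooses these perturbations to fit the data. Under a Gaussian prior they are independent, so the prior gives mass $e^{-o(n)}$ to a component that behaves like extra independent noise. Calming prevents both effects because it smooths the data before comparing them with the model.

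Several ingredients are known. Smoothing before a nonlinear inversion appears in Bissantz, Hohage and Munk (2004) and Hohage and Pricop (2008); see also Koers, Szabó and van der Vaart (2024). Our upper bound is an elementary combination of that idea with the variational argument of Zhang (2006). Grünwald and Langford (2007) and Grünwald and van Ommen (2017) explained failures of misspecified Bayes procedures by mixtures that fit better than any member of the model. Random shears are due to Pierrehumbert (1994). The use of negative moments of the two-point distance follows Baxendale and Stroock (1988) and Blumenthal, Coti Zelati and Gvalani (2023). The new part is Proposition 5.1 and the exact asymptotics derived from it.

Some questions are left aside. The results are asymptotic, concern global optimizers and exact posteriors, and allow compressible velocities. We do not discuss adaptation to the smoothness. Calming is not the only remedy: one can also confine the parameter to a known bounded set. The theorems of Spokoiny (2019) confine it to a region of concavity, whereas nothing is confined here.

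Section 2 defines the procedures and the model. Section 3 states the main results and Section 4 some complements. Proofs are in Section 5, and technical lemmas are in the appendix.

## 2 Nonlinear regression with and without calming

### 2.1 The two procedures

Let $Y=g^*+\varepsilon\in\mathbb R^N$ with $g^*=A(f^*)$. Let $\Pi$ be a centered Gaussian prior with Cameron–Martin norm $\|Gf\|$. Fix a working noise level $\sigma>0$. The *ordinary* pMLE and posterior are
$$
\hat f\in\operatorname*{argmin}_f\bigl\{\sigma^{-2}|Y-A(f)|^2+\|Gf\|^2\bigr\},\qquad
\hat\Pi(df)\propto e^{-|Y-A(f)|^2/(2\sigma^2)}\,\Pi(df).
$$
Calming uses a number $\lambda>0$, an auxiliary prior $g\sim\mathcal N(0,\Gamma^{-2})$, and the function
$$
\mathcal C(f,g)=\sigma^{-2}|Y-g|^2+\lambda|g-A(f)|^2+|\Gamma g|^2 .
$$
The *calmed* pMLE $\tilde f$ is the $f$-component of a minimizer of $\mathcal C(f,g)+\|Gf\|^2$. The calmed posterior $\tilde\Pi$ is the $f$-marginal of the law proportional to $e^{-\mathcal C(f,g)/2}\,\Pi(df)\,dg$. Put
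$$
S=(\mathrm{Id}+\sigma^2\Gamma^2)^{-1},\qquad W=(\sigma^2S+\lambda^{-1}\mathrm{Id})^{-1},\qquad \bar\sigma^2=\sigma^2+\lambda^{-1},
$$
and write $|x|_W^2=x^\top Wx$.

**Lemma 2.1.** *It holds $\bar\sigma^{-2}\mathrm{Id}\le W\le\lambda\,\mathrm{Id}$. The estimator $\tilde f$ minimizes $|A(f)-SY|_W^2+\|Gf\|^2$, and $\tilde\Pi(df)\propto e^{-|A(f)-SY|_W^2/2}\,\Pi(df)$.*

*Proof.* The bounds follow from $0<S\le\mathrm{Id}$. Up to a term depending only on $Y$, the function $\mathcal C$ equals $\sigma^{-2}|g-SY|^2_{S^{-1}}+\lambda|g-A(f)|^2$. The minimum of this expression in $g$ is $|A(f)-SY|_W^2$, and its Hessian in $g$ does not depend on $f$. ∎

### 2.2 A transport problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Q=[0,1]\times\mathbb T^2$. For a velocity field $f:Q\to\mathbb R^2$, let $\Phi^f_{t,t'}$ be the flow of $\dot X=f(t,X)$. Given a known template $I:\mathbb T^2\to\mathbb R^k$, set
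$$
u_f(t,x)=I\bigl(\Phi^f_{t,1}(x)\bigr).
$$
This function solves $\partial_tu+(f\cdot\nabla)u=0$ with $u(1,\cdot)=I$. Reversing time gives the usual initial value problem. With $u^*=u_{f^*}$, we observe
$$
Y_i=u^*(z_i)+\varepsilon_i,\qquad z_i=(t_i,x_i),\quad i=1,\dots,n .
$$
Thus $A(f)=(u_f(z_i))_{i\le n}$. We write $\|h\|_n^2=n^{-1}\sum_i|h(z_i)|^2$, and $\langle\cdot,\cdot\rangle_n$ for the corresponding inner product.

Fix an integer $s\ge4$. For $r\in\{0,s\}$, let $\mathcal H_r$ be the Hilbert space with norm
$$
\|f\|_r^2=\sum_{a\le r}\sum_{|b|\le s}\int_Q|\partial_t^a\partial_x^bf|^2 ,
$$
and take $\|Gf\|^2=\mu\|f\|_r^2$ with a deterministic weight $\mu=\mu_n>0$.

The case $r=0$ is the kinetic energy penalty of diffeomorphic registration (Dupuis, Grenander and Miller, 1998; Beg et al., 2005). Both pMLEs exist because flows depend weakly continuously on $f$. The results hold for any measurable selection.

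Posteriors are considered only for $r=s$. Then $\Pi$ is a Gaussian measure on $C^1(Q)$, because the embedding of $\mathcal H_s$ into $H^2(0,1)\otimes H^{5/2}(\mathbb T^2)\subset C^1(Q)$ is Hilbert–Schmidt.

## 3 Separation of the two procedures

### 3.1 Conditions

The following conditions are assumed whenever we treat the transport model. The numbers $\sigma$ and $\lambda$ are fixed, and $c,C$ denote positive constants independent of $n$.

**(I)** The template $I$ is smooth and not constant, and $f^*\in\mathcal H_r$.

**(Z)** The $z_i$ are i.i.d., $t_i\in[0,1)$, and $x_i$ is uniform on $\mathbb T^2$ and independent of $t_i$.

**(E)** The $\varepsilon_i$ are i.i.d. and independent of the design. They have mean zero, a finite second moment and a Lebesgue density.

Two designs are singled out. The *snapshot* has $t_i=0$ and dimension $d=2$. The *movie* has uniform $t_i$ and dimension $d=3$. We put $y_i=\Phi^{f^*}_{t_i,1}(x_i)$, so that $u^*(z_i)=I(y_i)$. By Lemma A.1, the density of $y_i$ is bounded above and away from zero.

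### 3.2 Effective dimension

For these two designs, the calmed procedures always use $\mu=n^{d/(2s+d)}$ and the following auxiliary prior. View the design points as elements of $\mathbb T^d$. The $k$ components of $g$ are independent with covariance $\mathbf K/\mu$, where
$$
\mathbf K_{ij}=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-s}\cos\bigl(\omega\cdot(z_i-z_j)\bigr).
$$
This matrix is almost surely invertible. The effective dimension of $g$ is $\mathtt p_\Gamma=\operatorname{tr}S$.

**Lemma 3.1.** *Consider the snapshot with $r\in\{0,s\}$ or the movie with $r=s$. Then $\mathtt p_\Gamma+|\Gamma g^*|^2\le C\mu$, uniformly over bounded sets of $f^*\in\mathcal H_r$.*

*Proof.* The frequencies $|\omega|\le\mu^{1/d}$ contribute to $\mathbf K$ a matrix of rank at most $C\mu$. The others contribute a nonnegative matrix of trace at most $Cn\mu^{1-2s/d}=C\mu^2$. Hence $\mathtt p_\Gamma=k\operatorname{tr}\mathbf K(\mathbf K+\sigma^2\mu)^{-1}\le C\mu$. Further, $|\Gamma g^*|^2\le C\mu\|u\|^2_{H^s(\mathbb T^d)}$ for every $u$ that interpolates $g^*$. Apply Lemma A.1(c), with a bounded extension in time when $d=3$. ∎

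### 3.3 Main results

The first result concerns a correctly specified model. For fixed $R>0$, put
$$
\mathcal R_n(\bar f)=\sup_{\|f^*\|_0\le R}\mathbb E\|u_{\bar f}-u^*\|_n^2 .
$$

**Theorem 3.2.** *Consider the snapshot with $r=0$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Then*
$$
\inf_{\mu>0}\mathcal R_n(\hat f)\asymp\frac1{(\log n)^2},
\qquad\text{whereas}\qquad
\mathcal R_n(\tilde f)\asymp\inf_{\bar f}\mathcal R_n(\bar f)\asymp n^{-s/(s+1)} .
$$
*The last infimum is over all estimators.*

The cause is overfitting, which occurs at every true velocity.

**Theorem 3.3.** *If $\mu=o\bigl(n/(\log n)^{2r+2}\bigr)$, then in probability*
$$
\|Y-u_{\hat f}\|_n^2\ \longrightarrow\ \mathbb E\operatorname{dist}^2\bigl(Y_1,I(\mathbb T^2)\bigr)\ <\ \mathbb E|\varepsilon_1|^2 .
$$
*In particular, $\|u_{\hat f}-u^*\|_n\ge c$ with probability tending to one.*

For $k=1$, the fitted values are therefore asymptotically the data clipped to the range of $I$. In the setting of Theorem 3.2, the threshold $n/(\log n)^2$ is sharp in order; see (5.6).

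We turn to the posterior. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. For $y\in\mathbb T^2$, let $\nu_y$ maximize
$$
\nu\mapsto\mathbb E\log\int\phi_\sigma(\varepsilon_1-a)\,\nu(da)
$$
over probability measures on $I(\mathbb T^2)-I(y)$. This is the population version of the estimator of Kiefer and Wolfowitz (1956). We show below that the maximizer is unique. Define
$$
\mathcal E=\mathbb E\int|a|^2\,\nu_{y_1}(da).
$$

**Theorem 3.4.** *Let $r=s$ and $1\le\mu=o\bigl(n/(\log n)^{2s+2}\bigr)$. For every $\eta>0$, in probability,*
$$
\hat\Pi\Bigl(\bigl|\,\|u_f-u^*\|_n^2-\mathcal E\,\bigr|>\eta\Bigr)\longrightarrow0 .
$$
*Moreover, $\mathcal E=0$ if and only if*
$$
\mathbb E\,e^{\langle a,\varepsilon_1\rangle/\sigma^2}\le e^{|a|^2/(2\sigma^2)}\qquad\text{for all }a\in I(\mathbb T^2)-I(\mathbb T^2). \tag{3.1}
$$
*If $\mathcal E>0$, the posterior mean of $u_f$ is inconsistent in $\|\cdot\|_n$ as well.*

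For Gaussian errors with covariance $\sigma_0^2\mathrm{Id}$, condition (3.1) means $\sigma\ge\sigma_0$. So under correct specification the posterior is consistent while its mode is not. Scalar Laplace errors of variance $\sigma^2$ violate (3.1), because $(1-x)^{-1}>e^x$ for $0<x<1$.

**Theorem 3.5.** *Under the conditions of Lemma 3.1, uniformly over bounded sets of $f^*\in\mathcal H_r$,*
$$
\mathbb E\|u_{\tilde f}-u^*\|_n^2\le Cn^{-2s/(2s+d)} .
$$
*If $r=s$, the same bound holds for $\mathbb E\int\|u_f-u^*\|_n^2\,\tilde\Pi(df)$.*

No relation between $\sigma$ and the true noise is required. The weight $\mu$ used here satisfies the assumptions of Theorems 3.3 and 3.4, so the comparison uses the same prior on $f$.

## 4 Further results

### 4.1 A risk bound for an arbitrary operator

Theorem 3.5 follows from a bound that needs neither smoothness nor concavity. Write $\mathcal K$ for the Kullback–Leibler divergence.

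**Theorem 4.1.** *In the setting of Section 2.1, let $A$ be measurable, $\mathbb E\varepsilon=0$ and $\operatorname{Var}\varepsilon\le\sigma_0^2\mathrm{Id}$. Put $B=\sigma_0^2\mathtt p_\Gamma+\sigma^2|\Gamma g^*|^2$ and $C_\lambda=1+\lambda\sigma^2$. If $\tilde f$ exists, then*
$$
\mathbb E\bigl\{|A(\tilde f)-g^*|^2+2\bar\sigma^2\|G\tilde f\|^2\bigr\}\le4C_\lambda B+2\bar\sigma^2\|Gf^*\|^2 . \tag{4.1}
$$
*For every probability measure $\rho$,*
$$
\mathbb E\Bigl\{\int|A(f)-g^*|^2d\tilde\Pi+4\bar\sigma^2\mathcal K(\tilde\Pi,\Pi)\Bigr\}
\le6C_\lambda B+4C_\lambda\!\int|A(f)-g^*|^2d\rho+4\bar\sigma^2\mathcal K(\rho,\Pi). \tag{4.2}
$$

### 4.2 Recovery of the velocity

A snapshot does not identify $f^*$. The separation persists when $f^*$ is identified.

**Corollary 4.2.** *Consider the movie with $r=s$ and $\mu=n^{3/(2s+3)}$, and let $I$ be an immersion. Then $\tilde f$ and $\tilde\Pi$ are consistent for $f^*$ in the supremum norm. The estimator $\hat f$ is inconsistent, and so is $\hat\Pi$ if (3.1) fails.*

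### 4.3 The role of the auxiliary prior

Suppose that $\Gamma=0$, so that only the structural equation is relaxed. By Lemma 2.1, the calmed procedures are then the ordinary ones with $\sigma$ replaced by $\bar\sigma$. Theorem 3.3 still applies. For Student errors with finite variance, (3.1) fails for every $\bar\sigma$, so the posterior is inconsistent for every fixed $\lambda$. The gain in Theorem 3.5 is therefore due to the prior on $g$.

## 5 Proofs of the main results

We use the Cameron–Martin formula, Anderson's inequality and Fernique's theorem in their standard forms (Bogachev, 1998).

### 5.1 Proof of Theorem 4.1, Theorem 3.5 and Corollary 4.2

Since $S^2\le S$ and $(\mathrm{Id}-S)^2\le\sigma^2\Gamma^2$, we have $\mathbb E|SY-g^*|^2\le B$. By Lemma 2.1,
$$
|A(f)-g^*|^2\le2|SY-g^*|^2+2\bar\sigma^2|A(f)-SY|_W^2 . \tag{5.1}
$$
Comparison with $f^*$ gives
$$
|A(\tilde f)-SY|_W^2+\|G\tilde f\|^2\le\lambda|SY-g^*|^2+\|Gf^*\|^2 .
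$$
The Gibbs variational principle gives
$$
\int|A(f)-SY|_W^2\,d\tilde\Pi+2\mathcal K(\tilde\Pi,\Pi)\le2\lambda|SY-g^*|^2+2\lambda\!\int|A(f)-g^*|^2d\rho+2\mathcal K(\rho,\Pi).
$$
Insert these bounds in (5.1) and use $\lambda\bar\sigma^2=C_\lambda$. This proves Theorem 4.1.

We apply it conditionally on the design. Lemma 3.1 and (4.1) yield the bound for $\tilde f$ in Theorem 3.5, and also $\mathbb E\|\tilde f\|_r^2\le C$.

For the posterior, write a draw from $\Pi$ as $\mu^{-1/2}\sum_j\lambda_j^{1/2}\gamma_j\mathbf e_j$. Here the $\gamma_j$ are independent standard normal, the $\mathbf e_j$ are orthonormal in $L^2(Q)$, and the $\lambda_j$ decrease. By the tensor structure of $\mathcal H_s$, the $\lambda_j$ are, up to constants, a rearrangement of the numbers $i^{-2s}l^{-s}$ with $i,l\ge1$. At most $Cx$ pairs satisfy $i^2l\le x$, so $\lambda_j\le Cj^{-s}$.

Let $w$ be the same series with $\lambda_j$ replaced by $\lambda_j\min\{1,(j/\mu)^s\}$. Let $\rho$ be the law of $f^*+w$. Then
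$$
2\mathcal K(\rho,\Pi)\le\mu\|f^*\|_s^2+s\sum_{j\le\mu}\log(\mu/j)\le C\mu,\qquad \mathbb E\|w\|_{L^2}^2\le C\mu^{-s}\le C\mu/n .
$$
By Lemma A.1(a,b), the design average of $\|u_{f^*+w}-u^*\|_n^2$ is at most $Ce^{C\|w\|_{C^1}}\|w\|_{L^2}^2$. Its expectation is at most $C\mu/n$, by Cauchy–Schwarz, the theorems of Anderson and Fernique, and the Gaussian bound $\mathbb E\|w\|_{L^2}^4\le3(\mathbb E\|w\|_{L^2}^2)^2$. Now (4.2) proves Theorem 3.5 and gives $\mathbb E\mathcal K(\tilde\Pi,\Pi)\le C\mu$.

For the corollary, note that $\Pi(\|f\|_{C^1}>T)\le e^{-c\mu T^2}$ for large $T$. The inequality $\tilde\Pi(D)\log(1/\Pi(D))\le\mathcal K(\tilde\Pi,\Pi)+\log2$ then gives $\mathbb E\tilde\Pi(\|f\|_{C^1}>T)\le C/T^2$. By Markov's inequality, also $\mathbb P(\|\tilde f\|_{C^1}>T)\le C/T^2$.

The closure in $C(Q)$ of a $C^1$-ball is compact. The map $f\mapsto u_f\in C(Q)$ is continuous on it, so $\|u_f-u^*\|_n$ converges there uniformly to the $L^2$-distance. If $u_f=u^*$, the transport equation gives $D_xu^*\,(f-f^*)=0$. Then $f=f^*$, because $D_xu^*$ is injective. Compactness now proves the consistency claims. The inconsistency claims follow from Theorems 3.3 and 3.4, since $\|u_f-u^*\|_\infty\le C\|f-f^*\|_\infty$ by Lemma A.1(b). ∎

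### 5.2 Flows that imitate noise

Fix $\beta>0$ and $\gamma\in\mathbb R$. Put
$$
H(e,a)=\beta\langle e,a\rangle-\gamma|a|^2,\qquad \ell(f)=\sum_iH\bigl(\varepsilon_i,u_f(z_i)-u^*(z_i)\bigr).
$$
For probability measures $\nu$ on $\mathbb T^2$, define
$$
J(y,\nu)=\mathbb E\log\int e^{H(\varepsilon_1,I(x)-I(y))}\,\nu(dx),\qquad F=F(\beta,\gamma)=\mathbb E\max_\nu J(y_1,\nu).
$$
On the bounded set of relevant $a$, both $|H(e,a)|$ and its Lipschitz constant in $a$ are at most $C(1+|e|)$. Hence $J$ is bounded, weakly continuous in $\nu$, and Lipschitz in $y$ uniformly in $\nu$.

Below, $\xi_1,\dots,\xi_{n^2}$ are independent standard normal variables conditioned on $|\xi_p|\le n$. The data, $\xi$, and the random fields $v$ and $w$ are mutually independent. A subscript on $\mathbb E$ indicates the variables integrated out.

**Proposition 5.1.** *Let $\eta>0$ and $a_n\to\infty$. There is $\kappa>0$ and, for large $n$, a random field $v$ and deterministic orthonormal fields $\psi_1,\dots,\psi_{n^2}\in\mathcal H_r$ with the following properties. The field $v$ is orthogonal to all $\psi_p$, and $\|v\|_r\le a_n(\log n)^{r+1}$. For any $\alpha=\alpha_n\in[n^{-2},1]$ and any random fields $w=w_n$ with $\|w\|_{C^1}\le\kappa$, with probability tending to one,*
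$$
\mathbb E_{v,w}\log\mathbb E_\xi\exp\ell\Bigl(v+w+\alpha\sum_p\xi_p\psi_p\Bigr)\ \ge\ n(F-\eta).
$$

*Proof.* Fix a small $\delta\in(0,1/4)$. In this proof $C$ does not depend on $\delta$, while $C_\delta$ may. The *$\theta$-core* of a square is the concentric closed square whose side is shorter by the factor $1-\theta$. Let $\varphi\ge0$ be a smooth function with compact support in $(0,1)$ and $\int\varphi=1$.

**Step 1: the fixed part of the field.** Divide $\mathbb T^2$ into equal squares, called cells, with centers $c_j$ and side $\varrho\le\delta$. By weak continuity of $J$, there are an integer $M$ and points $x_{jq}$, $0\le q<M$, such that
$$
J\Bigl(c_j,M^{-1}\sum_q\delta_{x_{jq}}\Bigr)\ge\max_\nu J(c_j,\nu)-\delta\qquad\text{for all }j. \tag{5.2}
$$
For a small $\tau>0$, let $\zeta(t)\in[0,1]$ be smooth, equal to one for $t\le1-4\tau$ and to zero for $t\ge1-3\tau$. We take
$$
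v=\zeta f^*+v_{\rm mix}+v_{\rm out},
$$
where $v_{\rm mix}$ and $v_{\rm out}$ are supported in the time intervals $(1-2\tau,1-\tau)$ and $(1-\tau,1)$ respectively.

The points $c_{jq}=c_j+q\varrho e_1/(4M)$ are distinct. Move them along non-colliding smooth paths to distinct points within $\delta$ of the respective $x_{jq}$. Extending their velocities with cutoff functions defines $v_{\rm out}$. If $\kappa\le1$ is small, the flow of $v_{\rm out}+w$ over $[1-\tau,1]$ takes the $\kappa$-neighborhood of $c_{jq}$ to within $2\delta$ of $x_{jq}$.

Put $t^\circ=1-2\tau-n^{-2}$. If $t_i\le1-4\tau$, let $y_i'=\Phi^{\zeta f^*+w}_{t_i,t^\circ}(x_i)$. By Lemma A.1,
$$
|y_i'-y_i|\le C(\sqrt\tau+\kappa),
$$
and the density of $y_i'$ given $(t_i,w)$ is at most $C$. Choose first $\tau$ and then $\kappa$ so small that, in addition, $|y_i'-y_i|\le\delta\varrho/4$ and $\mathbb P(t_i>1-4\tau)\le\delta$.

Also divide $\mathbb T^2$ into $n^2$ small squares of side $2\pi/n$. Call $i$ *good* if $t_i\le1-4\tau$, the point $y_i$ lies in the $2\delta$-core of a cell, and $y_i'$ lies in the $2\delta$-core of a small square. An index is good with probability at least $1-C\delta$.

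**Step 2: independent perturbations.** For the $p$th small square, take a rescaled copy $\chi_p$ of a fixed cutoff, supported in its interior and equal to one on its $\delta$-core. Set
$$
\psi_p(t,x)=N_n^{-1}\varphi\bigl(n^2(t-t^\circ)\bigr)\chi_p(x)\,e_1 ,
$$
where $N_n$ makes the norm equal to one. Scaling gives $n^{s-2}/C_\delta\le N_n\le C_\delta n^{3s}$. The supports of $v$ and of the $\psi_p$ are disjoint, so these fields are orthogonal.

In Steps 2–4 we condition on $w$ and on a good $z_i$. All estimates are uniform in them.

During $[t^\circ,1-2\tau]$ the speed is bounded, so the trajectory moves by $O(n^{-2})$. It thus stays in the set where one $\chi_p$ equals one. Consequently the entire trajectory depends on $\xi$ only through this $\xi_p$. At time $1-2\tau$ it lies in the $\delta$-core of the cell $j$ containing $y_i$.

Consider a second trajectory, driven by an independent copy $\xi_p'$ and the same $v,w$. Let $\Delta$ be the difference of the two trajectories. On $[t^\circ,1-2\tau]$, the derivative $\dot\Delta$ is the sum of a term of norm at most $|\Delta|$ and a forcing in a fixed direction. The total size of the forcing is
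$$
D=\alpha n^{-2}N_n^{-1}|\xi_p-\xi_p'| .
$$
Gronwall's inequality gives $|\Delta|\le2D$ throughout, and hence $|\Delta|\ge D/2$ at the end. Since $\xi_p$ has a bounded density and $3s+4\le4s$, we obtain at time $1-2\tau$
$$
\mathbb E|\Delta|^{-1/4}\le C_\delta n^{s}. \tag{5.3}
$$

**Step 3: mixing.** Let $m=\lceil2s\log n\rceil$. Divide $[1-2\tau,1-\tau]$ into $3m+1$ intervals of length $h\asymp1/\log n$. To *run* a field $V(x)$ on such an interval $[t',t'+h]$ means to set $v_{\rm mix}=h^{-1}\varphi((t-t')/h)V(x)$ there. Choose integers $L\to\infty$ so slowly that $L^4h\to0$ and $L^{4s}=o(a_n)$.

Let $V_0$ be a fixed smooth field equal to $-(x-c_j)\log2$ on the $\delta$-core of each cell. Each of $m$ rounds runs, in this order,
$$
V_0,\qquad \frac KL\sin(Lx_2+\vartheta_1)\,e_1,\qquad \frac KL\sin(Lx_1+\vartheta_2)\,e_2 .
$$
The phases are uniform and independent within and across rounds, and $K$ is the constant of Lemma A.2.

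Let $\Psi$ be the map of one round, lifted to $\mathbb R^2$, and let $\Psi_0$ be the same map with $w=0$. Rescale the time of the round to $[0,3]$. The unperturbed field then has first spatial derivatives bounded by $C_\delta$ and second derivatives bounded by $C_\delta L$. The perturbation is $hw$. Gronwall's inequality for the flow and for its differential gives
$$
\|\Psi-\Psi_0\|_\infty\le C_\delta h,\qquad\|D\Psi-D\Psi_0\|_\infty\le C_\delta Lh\to0 .
$$
The inverse of $\Psi_0$ is $C_\delta$-Lipschitz. Therefore $|\Psi x-\Psi x'|\ge\frac12|\Psi_0x-\Psi_0x'|$ for large $n$.

On the core, a round halves $x-c_j$ and then moves the point by $O(1/L)$. So both trajectories are in the core after every round, and they end within $o(1)$ of $c_j$. Apply Lemma A.2, accounting for the halving and for the factor $\frac12$ above. Given the past, the difference $\Delta_{\rm new}$ after a round satisfies
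$$
\mathbb E|\Delta_{\rm new}|^{-1/4}\le\frac{\sqrt2}4|\Delta|^{-1/4}+CL^{1/4}\le\frac12|\Delta|^{-1/4}+CL^{1/4}.
$$
Since $2^{-m}n^s\to0$, the bound (5.3) yields after $m$ rounds
$$
\mathbb E|\Delta|^{-1/4}\le CL^{1/4},\qquad|\Delta|=o(1)\ \text{ surely}. \tag{5.4}
$$

**Step 4: sorting.** Let $X$ be the position after these rounds. Independently of the phases, draw $\omega$ uniformly from $\{1,\dots,L^2\}\times\{L^3+1,\dots,L^3+L^2\}$. For a fixed integer $l\ne0$, summation of a geometric series and (5.4) give
$$
\mathbb E_{\vartheta,\omega}\bigl|\mathbb E_\xi e^{\mathrm il\omega\cdot X}\bigr|^2=\mathbb Ee^{\mathrm il\omega\cdot\Delta}\le\mathbb E\min\Bigl\{1,\frac C{L^2|\Delta|}\Bigr\}\le CL^{-1/4}.
$$
Here we used $\min\{1,x\}\le x^{1/4}$. By Weyl's criterion, the law of $\omega\cdot X$ modulo $2\pi$ under $\xi$ converges weakly, in probability, to the uniform law.

Let $\pi_q$ be the mass that this law gives to the arc $[2\pi q/M+2/L,\ 2\pi(q+1)/M-2/L]$. Then $\min_q\pi_q\ge e^{-\delta}/M$ with probability $1-o(1)$.

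Take a smooth function $\chi$ on $\mathbb T$ that equals $q$ on the $1/L$-neighborhood of the $q$th arc and satisfies $|\chi^{(l)}|\le C_\delta L^l$ for $0\le l\le s$. On the last interval, run
$$
\frac\varrho{4M}\,\chi(\omega\cdot x)\,\frac{(\omega_2,-\omega_1)}{|\omega|}.
$$
This field is orthogonal to $\omega$. Thus $\omega\cdot x$ changes along the trajectory only through $w$, and by at most $|\omega|h\le1/L$. Also $(\omega_2,-\omega_1)/|\omega|\to e_1$. Hence, if $\omega\cdot X$ lies in the $q$th arc, the trajectory arrives within $o(1)$ of $c_{jq}$. By Step 1, it is within $2\delta$ of $x_{jq}$ at time one.

This completes the definition of $v$. Direct differentiation gives
$$
\|v\|_r\le C_\delta L^{4s}h^{-r-1}\le a_n(\log n)^{r+1}.
$$

**Step 5: summation.** Let $f=v+w+\alpha\sum_p\xi_p\psi_p$, and let $C_1(1+|e|)$ bound $|H(e,a)|$. For good $i$, put
$$
T_i=\log\mathbb E_\xi\,e^{H(\varepsilon_i,u_f(z_i)-u^*(z_i))}.
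$$
For other $i$, put $T_i=-C_1(1+|\varepsilon_i|)$. In both cases $|T_i|\le C_1(1+|\varepsilon_i|)$. If $i$ is good and $\min_q\pi_q\ge e^{-\delta}/M$, then
$$
T_i\ge\log\Bigl(M^{-1}\sum_qe^{H(\varepsilon_i,I(x_{jq})-I(c_j))}\Bigr)-C\delta(1+|\varepsilon_i|).
$$
The error $\varepsilon_i$ is independent of $(z_i,v,w)$. So (5.2) gives $\mathbb ET_i\ge F-C\delta-o(1)$.

Let $\mathcal B$ be the set of good indices that share their small square with another good index. The remaining good indices use distinct variables $\xi_p$, so their contributions factorize. Therefore
$$
\log\mathbb E_\xi e^{\ell(f)}\ge\sum_iT_i-2C_1\sum_{i\in\mathcal B}(1+|\varepsilon_i|).
$$
The last sum has bounded expectation, because $\mathbb P(i\in\mathcal B)\le C/n$. The variables $\mathbb E_{v,w}T_i$ are i.i.d. with bounded variance. Chebyshev's inequality finishes the proof once $C\delta<\eta$. ∎

### 5.3 Proof of Theorem 3.3

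Take $\gamma=\beta/2$, so that
$$
\ell(f)=\frac{n\beta}2\bigl(\|\varepsilon\|_n^2-\|Y-u_f\|_n^2\bigr).
$$
Choose $a_n\to\infty$ with $\mu a_n^2(\log n)^{2r+2}=o(n)$. Apply Proposition 5.1 with $\eta=1$, $w=0$ and $\alpha=n^{-2}$. Note that $\|\alpha\sum_p\xi_p\psi_p\|_r\le1$.

With probability tending to one, some realization $f$ has $\ell(f)\ge n(F-1)$, while $\mu\|f\|_r^2=o(n)$. By the definition of $\hat f$,
$$
\|Y-u_{\hat f}\|_n^2\le\mathbb E|\varepsilon_1|^2-2(F-1)/\beta+o_{\mathbb P}(1).
$$
Use the uniform measure $\nu$ in the definition of $F$ and let $\beta\to\infty$. Dominated convergence gives
$$
\liminf_{\beta\to\infty}2F/\beta\ge\mathbb E|\varepsilon_1|^2-\mathbb E\operatorname{dist}^2\bigl(Y_1,I(\mathbb T^2)\bigr).
$$
This proves the upper bound for the limit. The lower bound holds because every fitted value lies in $I(\mathbb T^2)$.

For the strict inequality, put $c_0=\min_{|e|=1}\mathbb E\langle\varepsilon_1,e\rangle_+>0$. For each $y$, the connected set $I(\mathbb T^2)-I(y)$ contains some $a$ with $0<|a|<2c_0$. With positive probability $\langle\varepsilon_1,a\rangle>|a|^2/2$, that is, $|\varepsilon_1-a|<|\varepsilon_1|$. The last assertion follows from $\|u_{\hat f}-u^*\|_n\ge\|\varepsilon\|_n-\|Y-u_{\hat f}\|_n$. ∎

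### 5.4 Proof of Theorem 3.4

Let $Z=Z(\beta,\gamma)=\int e^{\ell(f)}\,\Pi(df)$. The main claim is that, in probability,
$$
n^{-1}\log Z(\beta,\gamma)\longrightarrow F(\beta,\gamma). \tag{5.5}
$$

**Step 1: lower bound.** Choose $a_n$ as in Section 5.3. A draw $f$ from $\Pi$ decomposes as $w+\mu^{-1/2}\sum_p\xi_p\psi_p$. Here the $\xi_p$ are independent standard normal and independent of the centered Gaussian field $w$. By Anderson's inequality and $\mu\ge1$, the event
$$
\{\|w\|_{C^1}\le\kappa\}\cap\{\max_p|\xi_p|\le n\}
$$
has probability at least $c>0$. For each value of $v$, the Cameron–Martin formula gives
$$
Z=\int\exp\bigl\{\ell(v+f)-\mu\langle v,f\rangle_s-\mu\|v\|_s^2/2\bigr\}\,\Pi(df),
$$
where $\langle v,f\rangle_s$ is the Paley–Wiener integral. Since $v\perp\psi_p$, this integral is an odd function of $w$ alone. Its conditional mean on the above event is therefore zero.

Restrict the integral to that event, apply Jensen's inequality in $w$, and average over $v$. Proposition 5.1 with $\alpha=\mu^{-1/2}$ gives $\log Z\ge n(F-\eta)-o(n)$ with probability tending to one.

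**Step 2: upper bound.** Let $\nu$ maximize $J(y,\cdot)$, and put $m_y(e)=\int e^{H(e,I(x)-I(y))}\nu(dx)$. Compare $\nu$ with $(1-t)\nu+t\delta_x$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives the optimality condition of Lindsay (1983):
$$
\mathbb E\bigl[e^{H(\varepsilon_1,I(x)-I(y))}/m_y(\varepsilon_1)\bigr]\le1\qquad\text{for all }x. \tag{$*$}
$$
The $\nu$-average of the left side is one, so equality holds for $\nu$-almost every $x$.

Take cells of side at most $\delta$, and let $\bar y_i$ be the center of the cell containing $y_i$. By $(*)$, given the design, the variable
$$
U=\int\prod_i\frac{e^{H(\varepsilon_i,u_f(z_i)-I(\bar y_i))}}{m_{\bar y_i}(\varepsilon_i)}\,\Pi(df)
$$
has mean at most one. Moreover,
$$
\log Z\le\log U+\sum_i\log m_{\bar y_i}(\varepsilon_i)+C\delta\sum_i(1+|\varepsilon_i|).
$$
Markov's inequality and the law of large numbers give $\log Z\le n(F+C\delta)$ with probability tending to one. This proves (5.5).

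**Step 3: the posterior error.** Set $\beta=\sigma^{-2}$ and $\gamma=\beta/2$. Then $e^{H(e,a)}=\phi_\sigma(e-a)/\phi_\sigma(e)$ and $\hat\Pi=e^\ell\,\Pi/Z$. From now on we regard $\nu$ as the law of $a=I(x)-I(y)$.

By strict concavity of the logarithm, two maximizers give functions $m_y$ that agree almost surely at $\varepsilon_1$. These functions are real analytic and $\varepsilon_1$ has a density, so they agree everywhere. Uniqueness of the Laplace transform shows that $\nu_y$ is unique.

Both $J$ and $\partial_\gamma J$ are jointly continuous in $(\nu,\gamma)$, the latter is bounded, and $\nu$ ranges over a compact set. Since the maximizer is unique, the maximum is differentiable in $\gamma$ with derivative $\partial_\gamma J(y,\nu_y)$ (Danskin's theorem). By the equality case of $(*)$, this derivative is $-\int|a|^2\,d\nu_y$. Dominated convergence gives $\partial_\gamma F=-\mathcal E$.

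For $t>0$,
$$
\hat\Pi\bigl(\|u_f-u^*\|_n^2\ge\mathcal E+\eta\bigr)\le e^{-nt(\mathcal E+\eta)}\,\frac{Z(\beta,\gamma-t)}{Z(\beta,\gamma)} .
$$
By (5.5), the right side tends to zero in probability when $t$ is small. The lower tail is handled in the same way with $\gamma+t$.

**Step 4: the criterion.** Under (3.1), Jensen's inequality gives $J(y,\nu)\le0=J(y,\delta_0)$. Thus $\nu_y=\delta_0$ and $\mathcal E=0$.

Suppose (3.1) fails at $a=I(x)-I(y)$. By Fatou's lemma it also fails for the same $x$ and all nearby $y$. For these $y$, condition $(*)$ shows that $\delta_0$ is not a maximizer. Hence $\mathcal E>0$ and $F>0$. The posterior mean $\bar u$ of $u_f$ satisfies
$$
\sigma^{-2}\langle\varepsilon,\bar u-u^*\rangle_n\ge n^{-1}\!\int\ell\,d\hat\Pi=n^{-1}\bigl\{\log Z+\mathcal K(\hat\Pi,\Pi)\bigr\}\ge F-o_{\mathbb P}(1).
$$
By Cauchy–Schwarz, it is inconsistent. ∎

### 5.5 Proof of Theorem 3.2

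After exchanging coordinates if necessary, assume $\partial_1I\not\equiv0$. Solutions are evaluated at $t=0$.

**Step 1: upper bound for $\hat f$.** Let $\mu\ge C_0n/(\log n)^2$. Outside an event of exponentially small probability, $\|\varepsilon\|_n^2\le2k\sigma^2$. Comparison with $f^*$ then gives
$$
\|\hat f\|_0^2\le R^2+2k(\log n)^2/C_0 .
$$
For large $C_0$, Lemma A.1(a) shows that $u_{\hat f}$ is $Cn^{1/8}$-Lipschitz. The same comparison gives
$$
\|u_{\hat f}-u^*\|_n^2\le\sigma^2R^2\mu/n+2\langle\varepsilon,u_{\hat f}-u^*\rangle_n .
$$
The loss is bounded, so Lemma A.3 yields
$$
\mathcal R_n(\hat f)\le C\mu/n\qquad\text{for }\mu\ge C_0n/(\log n)^2 . \tag{5.6}
$$

**Step 2: lower bound for $\hat f$.** Suppose that $(\log n)^2\mathcal R_n(\hat f)\to0$ along a subsequence, for some weights $\mu_n$. Theorem 3.3 at $f^*=0$ then forces $\mu\ge cn/(\log n)^2$ along it. Put $\rho_n^2=\min\{1,\mu/n\}$. We obtain a contradiction by proving $\mathcal R_n(\hat f)\ge c\rho_n^2$.

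Take $f^*=b\sin(lx_2)e_1$ with $b=c_Rl^{-s}$, where $c_R$ ensures $\|f^*\|_0\le R$. For a small fixed $\theta$, choose the integer $l$ so that $2^{-s}\theta\rho_n\le b\le\theta\rho_n$.

With $g_l=\sin(lx_2)\,\partial_1I$, we have $u^*-I=bg_l+O(b^2)$. Since $l$ is large, $\langle u^*-I,g_l\rangle_{L^2}\ge cb$. On the other hand, $s$ integrations by parts and Lemma A.1(c) give
$$
|\langle u_f-I,g_l\rangle_{L^2}|\le Cl^{-s}\|f\|_0\qquad\text{for }\|f\|_0\le1 .
$$
So there is $c_1>0$, independent of $\theta$, such that
$$
\|f\|_0\le c_1\quad\Longrightarrow\quad\|u_f-u^*\|_{L^2}\ge cb . \tag{5.7}
$$

Consider the event that $\|u_{\hat f}-u^*\|_n\le b$ and $\|\varepsilon\|_n^2\le2k\sigma^2$. On it, $\|u_{\hat f}-I\|_n\le Cb$. Comparison with $f=0$ gives
$$
\sigma^2\rho_n^2\|\hat f\|_0^2\le Cb^2+2\langle\varepsilon,u_{\hat f}-I\rangle_n . \tag{5.8}
$$
Cauchy–Schwarz first yields $\|\hat f\|_0^2\le C/\rho_n\le C\log n$. Hence $u_{\hat f}$ is $n^{o(1)}$-Lipschitz. By Lemma A.3, the last term of (5.8) is then $o_{\mathbb P}(b^2)$.

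So $\|\hat f\|_0\le C\theta\le c_1$, apart from an event of vanishing probability. Now (5.7) and Lemma A.3 give $\|u_{\hat f}-u^*\|_n\ge cb$. If instead $\|u_{\hat f}-u^*\|_n>b$, such a bound is trivial. Thus $\mathcal R_n(\hat f)\ge cb^2$, as required.

**Step 3: the minimax rate.** The upper bound is Theorem 3.5. For the lower bound, take a square on which one component of $\partial_1I$ stays away from zero. Divide it into $l^2$ cells, with $l\asymp n^{1/(2s+2)}$. Let $\chi_j$ be rescaled copies of a cutoff, supported inside the $j$th cell and equal to one on its $\frac12$-core. For small $c$, the fields
$$
f_\theta=c\,l^{-s}\sum_j\theta_j\chi_je_1,\qquad\theta\in\{0,1\}^{l^2},
$$
have norm at most $R$.

Their flows preserve each cell. Therefore $u_{f_\theta}=I+\sum_j\theta_jh_j$, with $h_j$ supported in the $j$th cell. Here $|h_j|\le Cl^{-s}$, and $|h_j|\ge cl^{-s}$ on a fixed fraction of the cell. By binomial concentration, with probability tending to one, all the sums $\sum_i|h_j(x_i)|^2$ lie between two positive constants.

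Given such a design, estimating the $\theta_j$ amounts to $l^2$ independent Gaussian two-point problems. Each contributes at least $c/n$ to the Bayes risk under the uniform prior on $\theta$. The minimax risk is thus at least $cl^2/n\asymp n^{-s/(s+1)}$. ∎

## Appendix A Tools

### A.1 Flow estimates

Put $\Lambda(f)=\int_0^1\operatorname{Lip}f(t,\cdot)\,dt$. Sobolev embedding gives $\Lambda(f)\le C\|f\|_0$.

**Lemma A.1.**

*(a) The maps $\Phi^f_{t,t'}$ and their inverses are $e^{\Lambda(f)}$-Lipschitz. Their Jacobians lie between $e^{-2\Lambda(f)}$ and $e^{2\Lambda(f)}$.*

*(b) For $t\le t'$,*
$$
|\Phi^f_{t,t'}(x)-\Phi^{f'}_{t,t'}(x)|\le e^{\Lambda(f)}\int_t^{t'}|f-f'|\bigl(\tau,\Phi^{f'}_{t,\tau}(x)\bigr)\,d\tau .
$$

*(c) It holds $\sup_t\|u_f(t,\cdot)-I\|_{H^s}\le C\|f\|_0e^{C\|f\|_0}$. The map $f\mapsto u_f$ takes bounded subsets of $\mathcal H_s$ to bounded subsets of $H^s(Q)$.*

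*Proof.* Parts (a) and (b) are Gronwall's inequality. The function $h=u_f-I$ solves $\partial_th+f\cdot\nabla h=-f\cdot\nabla I$ with $h(1,\cdot)=0$. Since $s>2$, the standard energy estimate (Majda and Bertozzi, 2002, Section 3.2) reads
$$
\Bigl|\frac d{dt}\|h\|_{H^s}\Bigr|\le C\|f(t,\cdot)\|_{H^s}\bigl(\|h\|_{H^s}+\|I\|_{H^{s+1}}\bigr).
$$
This gives the first claim in (c).

If $f\in\mathcal H_s$, then $\partial_t^af\in L^\infty_tH^s_x$ for $a<s$. Multiplication by an element of $H^s(\mathbb T^2)$ is bounded on $H^j(\mathbb T^2)$ for $0\le j\le s$. Differentiating the equation in time therefore bounds $\partial_t^ju_f$ in $L^\infty_tH^{s-j}_x$, by induction on $j\le s$. ∎

### A.2 Random shears

**Lemma A.2.** *Let $\vartheta_1,\vartheta_2$ be independent and uniform on $\mathbb T$. Let $\Sigma=\Sigma_2\circ\Sigma_1$, where*
$$
\Sigma_1x=x+\frac KL\sin(Lx_2+\vartheta_1)e_1,\qquad\Sigma_2x=x+\frac KL\sin(Lx_1+\vartheta_2)e_2 .
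$$
*There are absolute constants $K\ge2$ and $C$ such that, for all $L>0$ and $x\ne x'$ in $\mathbb R^2$,*
$$
\mathbb E|\Sigma x-\Sigma x'|^{-1/4}\le\tfrac14|x-x'|^{-1/4}+CL^{1/4}.
$$

*Proof.* For uniform $\vartheta$, we have $\sup_a\mathbb P(|a+\cos\vartheta|\le t)\le C\sqrt t$. Treating the case $|a|\ge2|b|$ separately, we obtain an absolute constant $C_0$ with
$$
\mathbb E|a+b\cos\vartheta|^{-1/4}\le C_0\max\{|a|,|b|\}^{-1/4}. \tag{A.1}
$$
Let $\Delta=x-x'$ and $\Delta'=\Sigma x-\Sigma x'$. The inverse of $\Sigma$ is $(1+K)^2$-Lipschitz. This proves the claim when $L(1+K)|\Delta|>\pi$.

Otherwise $L|\Delta_2|\le\pi$ and $L|\Delta_1'|\le\pi$. The formula for a difference of sines gives
$$
\Delta_1'=\Delta_1+\frac{2K}L\sin\Bigl(\frac{L\Delta_2}2\Bigr)\cos\vartheta_1',\qquad
\Delta_2'=\Delta_2+\frac{2K}L\sin\Bigl(\frac{L\Delta_1'}2\Bigr)\cos\vartheta_2' ,
$$
with independent uniform $\vartheta_1',\vartheta_2'$. The two amplitudes are at least $K|\Delta_2|/2$ and $K|\Delta_1'|/2$ in absolute value. Applying (A.1) twice,
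$$
\mathbb E|\Delta_2'|^{-1/4}\le C_0(K/2)^{-1/4}\,\mathbb E|\Delta_1'|^{-1/4}\le2C_0^2K^{-1/4}|\Delta|^{-1/4}.
$$
Choose $K$ with $2C_0^2K^{-1/4}\le1/4$. ∎

### A.3 Lipschitz classes

**Lemma A.3.** *In the snapshot design, let $h$ range over the functions $\mathbb T^2\to\mathbb R^k$ with $|h|\le C_1$ and Lipschitz constant at most $C_1n^{1/8}$. With the $L^2$-norm taken under the uniform law,*
$$
\mathbb E\sup_h|\langle\varepsilon,h\rangle_n|+\mathbb E\sup_h\bigl|\,\|h\|_n^2-\|h\|_{L^2}^2\bigr|\le Cn^{-1/8}.
$$

*Proof.* Divide the torus into $N\asymp n^{1/2}$ equal squares. Replacing $h$ by its values at their centers costs $O(n^{-1/8})$. For bounded piecewise constant functions, each square contributes at most $C(nN)^{-1/2}$ to either expectation, by a variance bound. The total is $C(N/n)^{1/2}=O(n^{-1/4})$. ∎
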